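# Spectra of Three-Layer Networks: From Index to Multiplicities by 4-Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of *Geometry & Optimization of Three-Layer Networks: Symmetry Breaking as a Unifying Principle*. The theorem prescribes the eigenvalue multiplicities of the Hessian and Gauss–Newton matrices at points whose isotropy group has small index in $S_d$. An entry of either matrix involves at most four neuron labels. It is therefore unnecessary to identify the isotropy group: it suffices to show that it acts 4-transitively on most labels, and this follows by counting. The fifteen equality patterns of four labels then determine the multiplicities. The proof covers the full range $d\ge7$ and uses neither a classification of permutation groups nor the representation theory of $S_d$.

## 1 Introduction

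Hessians of trained networks typically have a large bulk of small eigenvalues and a few outliers (Sagun et al., 2016; Ghorbani et al., 2019). Symmetry breaking (SB) offers an explanation, since a critical point that keeps much of the symmetry of the loss must have eigenvalues of high multiplicity. Arjevani & Field (2020) developed this for two-layer networks and specific isotropy groups. Arjevani (2024) gave a mechanism that produces such points, and Arjevani (2026) studies Hessian invariances that do not come from weight symmetries. The paper named in the abstract, cited below as [GO], treats three-layer networks. Its Theorem 1 assumes only that the isotropy group is large.

The proof in [GO] rests on two outside inputs. The first is the classification of subgroups of small index in $S_d$ (Dixon & Mortimer, 1996, Section 5.2), which [GO] presents alongside the O'Nan–Scott theorem. This classification can be proved by classical means, but it must identify every group that occurs, including an imprimitive family and exceptional groups such as $\mathrm{PSL}_3(2)$ and $\mathrm{AGL}_3(2)$. Another route to large alternating subgroups, through the prime number theorem, applies only in large degree (Bader et al., 2012).

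The second input is the isotypic decomposition of the weight space. In [GO] it comes from stabilization of $S_d$-representations, or from repeatedly splitting matrices into blocks, together with the general theory of irreducible representations of $S_d$. For a single matrix layer, the decomposition also appears in Sverdlov et al. (2025). They prove that its summands are irreducible and deduce the count, due to Maron et al. (2019), of fifteen independent equivariant maps.

We dispense with both inputs, as follows.

- **A weaker group-theoretic goal.** We prove only 4-transitivity on a large set. This statement has no exceptional cases, and its hypothesis passes directly to a point stabilizer. No list of groups is needed, even in small degree.
- **A dimension count for irreducibility.** We use the fifteen maps in the opposite direction. The identity $15=2^2+3^2+1^2+1^2$ shows at once that four explicit spaces are irreducible, pairwise non-isomorphic and of real type. One tensor square then gives all the multiplicities.
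- **A repaired step.** The proof in [GO] asserts that the isotropy group contains $S_{d-p}$, which fails for $A_d$. We show that the equivariant *maps* commute with $S_{d-p}$ regardless, and in fact with $S_{d-p+1}$.

Several ingredients are classical, and we prove each where it is used. The division into intransitive, imprimitive and primitive groups is the traditional approach to subgroups of small index. The treatment of 3-cycles goes back to Jordan, and the commutator argument is due to Bochert (1889); see Dixon & Mortimer (1996, Theorems 3.3A and 3.3B). Counting orbits to find the dimension of a centralizer algebra is standard. Remembering a group only through its orbits on tuples is the idea behind the $k$-closure of Wielandt (1969).

Section 2 fixes the setting. Sections 3 and 4 state the theorem informally and formally. Appendix A contains the whole proof.

## 2 Symmetry breaking points

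Let $\sigma$ be the ReLU activation, and let all layers have width $d$. The networks are

$$\bar N(\mathbf x;W)=\mathbf w^\top\sigma\big(W^{(2)}\sigma(W^{(1)}\mathbf x)\big),\qquad N(\mathbf x;W)=\mathbf 1_d^\top\sigma\big(W^{(2)}\sigma(W^{(1)}\mathbf x)+\mathbf x\big),$$

optionally with a bias vector in each hidden layer. Writing $M(d,d)$ for the real $d\times d$ matrices, we treat all variants together through

$$\mathbb W_{r,t}=M(d,d)^{\oplus r}\oplus(\mathbb R^d)^{\oplus t}.$$

The weight space of $\bar N$ is $\mathbb W_{2,1}$, or $\mathbb W_{2,3}$ with bias. That of $N$ is $\mathbb W_{2,0}$, and single layers give $\mathbb W_{1,0}$ and $\mathbb W_{0,1}$.

A permutation $\pi\in S_d$ acts orthogonally on $\mathbb W_{r,t}$, by $P_\pi$ on vectors and by conjugation with $P_\pi$ on matrices. The *isotropy group* of a point is the subgroup of $S_d$ that fixes it. For $G\le S_d$, a *$G$-map* is a linear map commuting with $G$.

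The loss is $\mathcal L(W)=\mathbb E\,(N(\mathbf x;W)-T(\mathbf x))^2$, where $\mathbf x$ is standard Gaussian and the target $T$ is permutation invariant. The Gauss–Newton (GN) matrix is $2\,\mathbb E[\nabla_WN\,\nabla_WN^\top]$. The same definitions apply to $\bar N$.

## 3 Structure and spectrum of the curvature matrices

Both networks satisfy $N(\pi\mathbf x;\pi W)=N(\mathbf x;W)$, and hence $\mathcal L(\pi W)=\mathcal L(W)$. Differentiating these identities at a point $C$ fixed by $\pi$ gives

$$\nabla_WN(\pi\mathbf x;C)=\pi\nabla_WN(\mathbf x;C),\qquad \pi^\top\nabla^2\mathcal L(C)\,\pi=\nabla^2\mathcal L(C).$$

The vectors $\pi\mathbf x$ and $\mathbf x$ have the same law. So at a point with isotropy group $G$, the Hessian and the GN matrix are $G$-maps whenever they are defined. Each layer is an invariant subspace, so their layerwise diagonal blocks are $G$-maps too.

**Theorem 1** (Informal). *At a critical point whose isotropy group has small index in $S_d$, the Hessian and the GN matrix belong to a common low-dimensional space. Each has $\Theta(1)$ eigenvalues of multiplicity $\Theta(d^2)$ and $O(d)$ eigenvalues of multiplicity $\Theta(d)$, with all other eigenvalues listed singly. The same holds layer by layer, except that a vector layer has no eigenvalues of the first kind.*

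## 4 Formal statement of Theorem 1

Put $\beta(d)=\frac12\binom d{\lfloor d/2\rfloor}$. The hypothesis on a subgroup $G\le S_d$ and an integer $p$ is

$$d\ge7,\qquad 0\le p\le d/2,\qquad [S_d:G]<\binom dp<\beta(d).\tag{H}$$

Let $n=d-p$, and let $S_n\le S_d$ permute the first $n$ labels. Eigenvalues are counted with algebraic multiplicity. If listed eigenvalues coincide, their multiplicities add.

**Theorem 1** (Formal). *Assume* (H). *After a relabeling that depends only on $G$, every $G$-map of the weight space is an $S_n$-map, and its spectrum is as follows.*

| Representation | Multiplicity of each eigenvalue | Number of eigenvalues on $\mathbb W_{2,1}$ | With bias, $\mathbb W_{2,3}$ | In general, $\mathbb W_{r,t}$ |
|---|---|---|---|---|
| $V_{(n)}$ | $1$ | $2p^2+5p+5$ | $2p^2+7p+7$ | $m_1=r(p^2+2p+2)+t(p+1)$ |
| $V_{(n-1,1)}$ | $n-1$ | $4p+7$ | $4p+9$ | $m_2=r(2p+3)+t$ |
| $V_{(n-2,2)}$ | $n(n-3)/2$ | $2$ | $2$ | $m_3=r$ |
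| $V_{(n-2,1,1)}$ | $(n-1)(n-2)/2$ | $2$ | $2$ | $m_4=r$ |

*Generically, the listed eigenvalues are pairwise distinct: this holds on an open dense subset of the $S_n$-maps, and on an open dense subset of the self-adjoint $S_n$-maps. The latter space has dimension $\sum_i m_i(m_i+1)/2$, which for fixed $p$ is independent of $d$.*

**Reading of the statement.** The statement in [GO] has $G=\Gamma_T\cong S_d$. As its index condition and proof indicate, subgroups are intended, and we allow all of them.

The proof of genericity in [GO] first restricts the action to $S_{d-p}$, and we have made that space of perturbations explicit. The clause would be false for perturbations within the $G$-maps. For example, with $G=S_d$ and $p=1$ the table lists $27$ eigenvalues on $\mathbb W_{2,1}$, whereas an $S_d$-map has at most $16$ distinct ones by Lemma 1 below.

The strict inequality in (H) excludes $p=0$, but Lemma 1 covers the case $G=S_d$, $p=0$ directly. On $\mathbb W_{2,0}$ it gives dimension $10+21+3+3=37$, the number of Hessian parameters reported in [GO].

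## 5 Concluding remarks

The number four accounts for both halves of the proof. A linear map on the weight space sees only the orbits of $G$ on quadruples of labels, and the number of orbits of $S_n$ on quadruples fixes the shape of the spectrum.

The group-theoretic bounds are tight. For even $d$, the group $S_{d/2}\wr S_2$ has index exactly $\beta(d)$ and is transitive but not 2-transitive. The group $S_{d-p+1}\times S_{p-1}$ shows that the set in Lemma 3 cannot in general be larger.

## References

[GO] *Geometry & Optimization of Three-Layer Networks: Symmetry Breaking as a Unifying Principle.* Manuscript.

Y. Arjevani. Symmetry & critical points. arXiv:2408.14445, 2024.

Y. Arjevani. Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking. arXiv:2610.09919, 2026.

Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. *NeurIPS*, 2020.

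U. Bader, P.-E. Caprace, T. Gelander and S. Mozes. Simple groups without lattices. *Bull. London Math. Soc.* 44, 2012.

A. Bochert. Ueber die Zahl der verschiedenen Werthe, die eine Function gegebener Buchstaben durch Vertauschung derselben erlangen kann. *Math. Ann.* 33, 1889.

J. D. Dixon and B. Mortimer. *Permutation Groups.* Springer, 1996.

B. Ghorbani, S. Krishnan and Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. *ICML*, 2019.

H. Maron, H. Ben-Hamu, N. Shamir and Y. Lipman. Invariant and equivariant graph networks. *ICLR*, 2019.

L. Sagun, L. Bottou and Y. LeCun. Eigenvalues of the Hessian in deep learning: singularity and beyond. arXiv:1611.07476, 2016.

Y. Sverdlov, I. Springer and N. Dym. Revisiting multi-permutation equivariance through the lens of irreducible representations. *ICLR*, 2025. arXiv:2410.06665.

H. Wielandt. *Permutation Groups Through Invariant Relations and Invariant Functions.* Ohio State University lecture notes, 1969.

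## A From index to spectrum

We first describe the $S_n$-maps, and then show that (H) makes every $G$-map one of them.

### Decomposition of the weight space

Let $U_1=\mathbb R$ carry the trivial action of $S_n$, and put

$$\begin{aligned}
U_2&=\{v\in\mathbb R^n:\ \mathbf 1^\top v=0\},\\
U_3&=\{Z\in M(n,n):\ Z^\top=Z,\ Z\mathbf 1=0,\ \operatorname{diag}Z=0\},\\
U_4&=\{Z\in M(n,n):\ Z^\top=-Z,\ Z\mathbf 1=0\}.
\end{aligned}$$

These are the usual models of $V_{(n)}$, $V_{(n-1,1)}$, $V_{(n-2,2)}$ and $V_{(n-2,1,1)}$. We take only the names from the general theory.

**Lemma 1.** *Let $4\le n\le d$ and $p=d-n$. The $S_n$-maps of $\mathbb W_{r,t}$ have the spectrum given in Theorem 1, and the assertions on genericity and dimension hold.*

*Proof.* The space $U_2\otimes U_2$ consists of the matrices with zero row and column sums. Its skew-symmetric part is $U_4$, of dimension $\binom{n-1}2$. Its symmetric part $\Sigma$ has dimension $\binom n2$.

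The equivariant map $\operatorname{diag}:\Sigma\to\mathbb R^n\cong U_1\oplus U_2$ has kernel $U_3$. It is onto, because it sends $(e_i-e_j)(e_i-e_j)^\top$ to $e_i+e_j$ for $i\ne j$, and these vectors span $\mathbb R^n$. Taking the orthogonal complement of the kernel gives $\Sigma\cong U_1\oplus U_2\oplus U_3$, with $\dim U_3=n(n-3)/2>0$.

The tensor square of $\mathbb R^d\cong(p+1)U_1\oplus U_2$ is therefore

$$M(d,d)\cong(p^2+2p+2)\,U_1\oplus(2p+3)\,U_2\oplus U_3\oplus U_4.\tag{A.1}$$

Summing over layers gives $\mathbb W_{r,t}\cong\bigoplus_i m_iU_i$.

We now count the $S_n$-maps of $M(n,n)$ in two ways. The matrix of such a map is a function on $[n]^4$ that is constant on orbits. An orbit is specified by which of the four coordinates are equal, so there are $15$ orbits, one for each partition of a four-element set. Comparing with (A.1) for $p=0$ gives

$$15=\sum_{i,j}c_ic_j\dim\operatorname{Hom}_{S_n}(U_i,U_j),\qquad (c_1,c_2,c_3,c_4)=(2,3,1,1).$$

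The identity maps of the $U_i$ already contribute $4+9+1+1=15$. Hence

$$\operatorname{Hom}_{S_n}(U_i,U_i)=\mathbb R\,\mathrm{id},\qquad \operatorname{Hom}_{S_n}(U_i,U_j)=0\quad(i\ne j).\tag{A.2}$$

In particular each $U_i$ is irreducible, since the orthogonal projection onto an invariant subspace is equivariant.

By (A.2), the $S_n$-maps of $\mathbb W_{r,t}$ are exactly the maps

$$A=\bigoplus_{i=1}^4 M_i\otimes\mathrm{id}_{U_i},\qquad M_i\in M(m_i,m_i).$$

Each of the $m_i$ eigenvalues of $M_i$ occurs $\dim U_i$ times in $A$. This is the table.

The splittings above are orthogonal; for summands of different types this is forced by (A.2). Each identification $\phi$ of $U_i$ with a summand can be rescaled to an isometry, because $\phi^\top\phi$ is a scalar. Then $A$ is self-adjoint exactly when every $M_i$ is symmetric, which gives the dimension.

Finally, the listed eigenvalues are distinct exactly when the discriminant of $\prod_i\det(\lambda-M_i)$ is nonzero. This discriminant is a polynomial in the entries of the $M_i$. It is nonzero when the $M_i$ are diagonal with all diagonal entries distinct. It is therefore nonzero on an open dense set, both among all tuples $(M_i)$ and among symmetric ones. $\square$

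### Relating index to transitivity

For $Y\subseteq[d]$, let $\mathrm{Sym}(Y)$ be the group of permutations fixing every point outside $Y$, and let $\mathrm{Alt}(Y)$ be its subgroup of even permutations. Put $G[Y]=G\cap\mathrm{Sym}(Y)$ and $\iota=[S_d:G]$. A group is *4-transitive* on a set if it is transitive on ordered quadruples of distinct points of that set. By Pascal's rule,

$$\beta(m+1)\le2\beta(m).\tag{A.3}$$

**Lemma 2.** *If* (H) *holds and $G$ is transitive on $[d]$, then $G$ is 4-transitive on $[d]$.*

*Proof.* **Case 1: $G$ contains a 3-cycle.** Let $B$ be a largest set with $\mathrm{Alt}(B)\le G$, and put $s=|B|\ge3$.

Every 3-cycle $\tau\in G$ preserves $B$. Otherwise $B'=B\cup\tau B$ has exactly $s+1$ points. The groups $\mathrm{Alt}(B)$ and $\mathrm{Alt}(\tau B)=\tau\mathrm{Alt}(B)\tau^{-1}$ then generate a subgroup of $G\cap\mathrm{Alt}(B')$ that is transitive on $B'$. Its stabilizer of the new point contains $\mathrm{Alt}(B)$, so its order is at least $(s+1)\,s!/2$. Thus $\mathrm{Alt}(B')\le G$, contrary to the choice of $B$.

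For $g\in G$, all 3-cycles on $gB$ belong to $G$ and so preserve $B$. Hence $gB$ equals $B$ or is disjoint from it. By transitivity, the translates of $B$ partition $[d]$ into $k=d/s$ blocks.

Suppose $k\ge2$. Since $G$ preserves this partition, $\iota$ is at least the number of partitions of $[d]$ into blocks of size $s$. Counting these by repeatedly choosing the companions of the least unused point gives

$$\iota\ge\prod_{j=2}^k\binom{js-1}{s-1}.$$

The factor with $j=2$ equals $\beta(2s)$. Each later factor is

$$\prod_{i=1}^{s-1}\frac{js-i}{s-i}\ge3^{s-1}\ge2^s.$$

By (A.3), $\iota\ge2^{d-2s}\beta(2s)\ge\beta(d)$, contradicting (H). So $k=1$, and $G$ contains the 4-transitive group $A_d$.

**Case 2: $G$ contains no 3-cycle.** Let $Y$ be a largest set with $G[Y]=1$. We show by Bochert's argument that $|Y|\ge d/2$.

If not, $[d]\setminus Y$ is larger than $Y$, so there is some $g\ne1$ in $G[[d]\setminus Y]$. Let $x$ be a point moved by $g$. There is also some $h\ne1$ in $G[Y\cup\{x\}]$. It moves $x$, since $G[Y]=1$. Thus $hx\in Y$, and $h$ fixes $gx\notin Y\cup\{x\}$. On $Y\cup\{x\}$, the permutation $g$ agrees with the transposition $\rho=(x\ \ gx)$. Therefore

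$$ghg^{-1}h^{-1}=\rho\,h\rho h^{-1}=(x\ \ gx)(hx\ \ gx).$$

This is a 3-cycle in $G$, a contradiction.

Distinct elements of $\mathrm{Sym}(Y)$ lie in distinct cosets of $G$, so

$$\lceil d/2\rceil!\ \le\ |Y|!\ \le\ \iota\ <\ \binom dp\ <\ \beta(d).\tag{A.4}$$

Now $\beta(7)=17.5<4!$ and $\beta(12)=462<6!$. Increasing $d$ by two multiplies $\beta(d)$ by at most $4$ and $\lceil d/2\rceil!$ by at least $5$. So (A.4) forces $d\in\{8,10\}$. It also fails for $d=10$, where $\binom{10}p<126$ implies $\binom{10}p\le120=5!$.

For $d=8$, it gives $|Y|=4$ and $24\le\iota<28$. Since $\iota$ divides $8!$, we have $\iota=24$ and $|G|=8\cdot7\cdot6\cdot5$. A quadruple listing the points outside $Y$ has stabilizer $G[Y]=1$. Its orbit therefore consists of all $8\cdot7\cdot6\cdot5$ quadruples of distinct points. $\square$

**Lemma 3.** *If* (H) *holds, there is a set $X\subseteq[d]$ with $|X|>d-p$ on which $G[X]$ is 4-transitive.*

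*Proof.* We use induction on $d$. Note that (H) forces $p\ge1$. If $G$ is transitive, take $X=[d]$ by Lemma 2.

Otherwise some point $x$ has an orbit of size $\ell\le d/2$. Since $G$ preserves this orbit, $\binom d\ell\le\iota<\binom dp$, and so $1\le\ell<p$. In particular $d\ge8$, because $\binom72>\beta(7)$. The stabilizer of $x$, acting on the other $d-1$ points, has index

$$\frac\ell d\,\iota\ <\ \frac pd\binom dp\ =\ \binom{d-1}{p-1}\ <\ \frac{\beta(d)}2\ \le\ \beta(d-1)$$

in $S_{d-1}$, where we used $p/d\le\frac12$ and (A.3). It therefore satisfies (H) with $(d-1,p-1)$ in place of $(d,p)$. The difference $d-p$ is unchanged, so the set supplied by induction works for $G$. $\square$

**Proof of Theorem 1.** Take $X$ from Lemma 3, and let $A$ be a $G$-map and $\pi\in\mathrm{Sym}(X)$. A coordinate of the weight space is specified by a layer and one or two labels. Two coordinates $a,b$ thus involve at most four labels.

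Some $g\in G[X]$ agrees with $\pi$ on these labels: 4-transitivity handles those in $X$, and both permutations fix the others. Hence

$$A_{\pi a,\pi b}=A_{ga,gb}=A_{a,b},$$

so $A$ commutes with $\mathrm{Sym}(X)$. Relabel so that $[n]\subset X$. Then $A$ is an $S_n$-map with $n\ge d/2>3$, and Lemma 1 gives all the remaining assertions. $\square$
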